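\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathcal R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Estimating Sparse Markov Models from Fewer Observations than Histories: Exact Minimax Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Sparse Markov Model (SMM) of order $m$ on $d$ symbols divides the $p=d^m$ histories into $k$ classes, each with one transition probability vector. Existing methods estimate these vectors through the partition, which in general cannot be recovered unless the sample size $n$ is at least of order $p$. We show that the vectors and their number can be estimated in polynomial time from polynomially fewer than $p$ observations, with no structural assumption on the partition. We also prove lower bounds. For binary chains with $k\ge3$ classes, the minimax error is $n^{-1/2}(p/n)^{2k-4}$ when $n\le p$, up to a factor $p^{o(1)}$, and consistent estimation becomes possible at $n=p^{1-1/(4k-7)}$. For every alphabet, the exact power of $p/n$ is $1$ for $k=2$, $2$ for $k=3$, and $2(k-d)$ for all large $k$. If the stationary distribution is nearly flat, it is $k-1$ for all $d$ and $k$. One estimator attains all these rates.
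\end{abstract}

\noindent{\it Keywords:} Higher-order Markov chain, minimax rate, method of moments, dimension reduction.

\section{Introduction}

Consider a time series $\{X_t\}$ with values in an alphabet $\Sigma$ of $d$ symbols, and suppose that it is a Markov chain of order $m$. Its law is specified by one probability vector for each of the $p=d^m$ histories, so the unrestricted model is usable only for small $m$. Variable length Markov chains \citep{rissanen,bw} reduce the dimension by merging histories along a context tree. Sparse Markov Models (SMMs), introduced by \citet{garcia}, allow any histories to be merged. The chain is an SMM with classes $\C_1,\ldots,\C_k$ if these sets partition $\Sigma^m$ and, for distinct probability vectors $R_1,\ldots,R_k$,
\begin{equation}\label{smm}
\PP\big(X_{t+1}=a\,\big|\,(X_{t-m+1},\ldots,X_t)=w\big)=R_{\alpha,a}\qquad\text{for all } w\in\C_\alpha .
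\end{equation}
Only $k(d-1)$ real parameters remain. It is natural to ask how much data this reduction saves, given that the partition is unknown.

Several methods of fitting \eqref{smm} are available. \citet{jaaskinen}, \citet{xiong} and \citet{bennett} search over partitions by Bayesian methods. \citet{mlm} apply convex clustering to the empirical transition vectors, tune it by BIC, and study its consistency for fixed $m$. More recently, \citet{mml} gave a central limit theorem for chains of growing order, and named its conditions for SMMs as a topic for future work. All these fitting methods work by assigning histories to classes. When $n$ is much smaller than $p$, most histories are never observed, and the observed ones may nearly all occur only once. The partition is then out of reach, and the empirical transition vectors are mostly vertices of the simplex.

Sharp results on estimation from one trajectory concern other models. \citet{wk} and \citet{skorski} treat the estimation of the whole transition matrix, which needs at least of order $p$ observations. \citet{ost} reach far larger orders, for mixture transition distribution models with few relevant lags. \citet{gagie} used the birthday paradox to show that of order $\sqrt p$ symbols are needed to tell a deterministic source of order $m$ from a memoryless one. To our knowledge, no minimax rate was known for the parameters $R_1,\ldots,R_k$, and it was not known whether they can be estimated for arbitrary partitions when $n=o(p)$.

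In this paper, we show that they can, and we determine the optimal exponent for every binary SMM and for all but finitely many $k$ on every other alphabet. We assume that the classes are separated, that none is exponentially rare, and that the chain mixes in subexponential time. For $n\le p$, the minimax error is then $\min\{1,n^{-1/2}(p/n)^b\}$ up to a factor $p^{o(1)}$, with $b$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
Model & $b$ & critical sample size\\ \hline
any $d$, $k=2$ & $1$ & $p^{2/3}$\\
any $d$, $k=3$ & $2$ & $p^{4/5}$\\
$d=2$, any $k\ge3$ & $2k-4$ & $p^{1-1/(4k-7)}$\\
any $d$, $k\ge4d^2\log d$ & $2(k-d)$ & $p^{1-1/(4k-4d+1)}$\\
any $d$ and $k$, flat stationary law & $k-1$ & $p^{1-1/(2k-1)}$
\end{tabular}
\end{center}

The last line has a simple explanation. The symbols following $r$ visits to one history form a group of $r$ draws from one of the $R_\alpha$. Groups of size $2k-1$ identify a mixture of $k$ components \citep{teicher,rss,vs}, and a chain with a flat stationary law produces about $n(n/p)^{2k-2}$ of them. For general chains this count gives the wrong answer, because a few classes may contain frequently visited histories whose repetitions hide those of the other classes. This kind of masking is known from distribution testing \citep{batu,valiant}. The new feature here is that a history is itself an output of the chain, so a frequent history can often be recognized from its own symbols, even if it has never been seen before. We prove that a chain can conceal its frequent histories completely only by using $d$ classes, one near each vertex of the simplex, and that these classes are then easy to estimate. Conversely, $d$ such classes are enough to simulate a machine that performs the concealment. This is the origin of $k-d$ in the exponent.

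The paper is organised as follows. Section \ref{sec:method} describes the estimator. Section \ref{sec:results} gives the conditions and the theoretical results, and Section \ref{sec:summary} summarizes them and lists what remains open. All proofs are in the appendix.

\section{Methodology}\label{sec:method}

\subsection{Notation}

Let $\Sigma=\{1,\ldots,d\}$ and let $\Pi_d$ be the probability simplex, with vertices $\mathbf e_1,\ldots,\mathbf e_d$ and centre $\mathbf u$. The histories $Y_t=(X_{t-m+1},\ldots,X_t)$ form a first-order chain on $\Sigma^m$ with transition matrix $P$. We observe $Y_0$ and $X_1,\ldots,X_n$, where $Y_0$ is arbitrary. The target is the set $\R=\{R_1,\ldots,R_k\}$, and the loss is the Hausdorff distance $d_H$. The Euclidean norm of a vector or tensor is $\|\cdot\|$. The length of a word $z$ is $|z|$, and $yz$ denotes concatenation. For a vector $q$ indexed by $\Sigma$ we write $q(z)=\prod_i q_{z_i}$.

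\subsection{Description of the Method}

The method takes as input an upper bound $K$ on $k$ and an integer $T$ that bounds the mixing time in the sense of Condition (A2) below.

\paragraph{Step 1: thinning.} Let $g=\lceil2\log_2n\rceil$ and $N=\lfloor n/(3gT+3)\rfloor$. Put $t_0=-1$, and let $t_i-t_{i-1}-1$ be a sum of $g$ independent uniform variables on $\{1,\ldots,T\}$, independently for each $i$. Record the pairs $(Y_{t_i},X_{t_i+1})$ for $1\le i\le3N$. The first $N$ pairs are the \emph{pilot sample}. The next $\min(N',2N)$ pairs are the \emph{main sample}, where $N'$ is an independent Poisson variable with mean $N$.

\paragraph{Step 2: a reference source.} Write the pilot histories one after another around a circle of length $Nm$. Let $\mathcal G=\{q\in\Pi_d:(m+d)q\in\mathbb Z^d\}$. Consider a hidden Markov source whose state is a position on the circle or an element of $\mathcal G$. At a position, it emits the symbol written there and advances by one. At $q\in\mathcal G$, it emits a symbol with law $q$ and stays. The initial state is a uniform position or a uniform element of $\mathcal G$, with probability $1/2$ each. After every step, with probability $1/m$, the state is redrawn from the initial law. Let $Q(z)$ be the probability that the output begins with the word $z$, and put
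$$H_w=\min\{1,NQ(w)\},\qquad w\in\Sigma^m .$$
Thus $H_w$ is large if $w$ can be assembled from a few pieces that occur in the pilot sample or have an unbalanced composition. Switching sources of this type come from universal coding \citep{willems}. The idea of using a pilot sample to damp heavy elements is taken from \citet{dk}.

\paragraph{Step 3: weighted moments.} Let $1\le r\le2K-1$. If $w$ occurs $N_w$ times in the main sample, form $J_w=\lfloor N_w/r\rfloor$ disjoint groups $(a_1,\ldots,a_r)$ from the first $rJ_w$ symbols that follow it. Define
$$
\hat Z_r=\frac1N\sum_wH_w^{-(r-1)}\sum_{\text{groups at }w}\mathbf e_{a_1}\otimes\cdots\otimes\mathbf e_{a_r},
\qquad
\hat\sigma_r^2=\frac1{N^2}\sum_wH_w^{-2(r-1)}J_w .
$$

\paragraph{Step 4: fitting.} Let $\hat k$ be the least $j\in\{1,\ldots,K\}$ for which there are $S_1,\ldots,S_j\in\Pi_d$ and real numbers $c_{i,r}$ with
\begin{equation}\label{fit}
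\Big\|\hat Z_r-\sum_{i=1}^jc_{i,r}S_i^{\otimes r}\Big\|^2\le m\hat\sigma_r^2\qquad\text{for all }r\le2K-1 .
\end{equation}
The estimate is $\hat\R=\{S_1,\ldots,S_{\hat k}\}$, for any solution. If there is no solution, the output is arbitrary. The coefficients must be allowed to depend on $r$, since repeated histories are a size-biased sample of the classes.

\subsection{Computational Considerations}

We need $Q(w)$ for at most $2N$ histories. The forward recursion gives each value in $O(m(Nm+|\mathcal G|))$ operations. The system \eqref{fit} consists of polynomial inequalities with rational coefficients, whose number, degree and number of variables depend only on $K$ and $d$. Such a system can be solved in polynomial time \citep{bpr}. For fixed $K$ and $d$, the whole procedure is therefore polynomial in $n$ and $m$. No search over partitions is involved.

\section{Conditions and Theoretical Results}\label{sec:results}

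\subsection{Conditions}

We fix $d\ge2$, $2\le k\le K$ and $\kappa>0$, and let $m\to\infty$ with
$$n=p^{\kappa+o(1)},\qquad m^5\le T=p^{o(1)} .$$
Let $\mathcal S$ be the family of SMMs of order $m$ with $k$ classes that satisfy the following conditions.

\medskip
\noindent(A1) $\|R_\alpha-R_\beta\|\ge1/T$ for $\alpha\ne\beta$.

\smallskip
\noindent(A2) Any two rows of $\bar P=T^{-1}\sum_{t=1}^TP^t$ are within total variation distance $1/2$.

\smallskip
\noindent(A3) $\pi(\C_\alpha)\ge1/T$ for all $\alpha$, where $\pi$ is the stationary law.

\medskip
Condition (A2) makes $\pi$ unique. It holds if the usual mixing time is at most a small multiple of $T$, and it also permits periodicity. Nothing is assumed about the shape of the classes or the probabilities of single histories. We call a chain \emph{flat} if $\max_w\pi(w)\le T/p$.

We write $A\lesssim A'$ if $A\le p^{o(1)}A'$, where the $o(1)$ is deterministic and uniform over $\mathcal S$ and over all indices. This notation absorbs fixed powers of $m$ and $T$. The letters $c,C$ denote positive constants that do not depend on $m$. ``With high probability'' means with probability tending to one, uniformly over $\mathcal S$ and $Y_0$. Define
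\begin{gather*}
B=\max\{1,p/N\},\qquad U_w=\frac{\min\{1,N\pi(w)\}}{H_w},\\
M_{\alpha,r}=\sum_{w\in\C_\alpha}\pi(w)U_w^{r-1},\qquad
\sigma_r^2=\frac1N\sum_w\pi(w)\Big(\frac{U_w}{H_w}\Big)^{r-1}.
\end{gather*}
Given the pilot sample, $M_{\alpha,r}$ measures the signal of class $\alpha$ in $\hat Z_r$, and $\sigma_r$ measures the noise. Two auxiliary results describe these quantities.

\begin{proposition}\label{prop:moment}
With high probability, $\hat k\le k$ and the following hold for all $r\le2k-1$, all $\alpha$ and all $w$.
\begin{itemize}
\item[(a)] $M_{\alpha,r}\gtrsim1$, \ $U_w\le1/H_w\lesssim B$, \ $\sigma_r\lesssim N^{-1/2}B^{r-1}$ \ and \ $\sigma_{r+1}\lesssim B\sigma_r$.
\item[(b)] If $f$ is a product of at most $r$ affine functions with bounded coefficients, and $f$ vanishes on $\hat\R$, then
$$M_{\alpha,r}|f(R_\alpha)|\lesssim\sigma_r+\sum_{\beta\ne\alpha}M_{\beta,r}|f(R_\beta)| .$$
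\end{itemize}
\end{proposition}

\begin{proposition}\label{prop:key}
With high probability the following holds for all $r\le2k-1$. If $A\subset\{1,\ldots,k\}$ and $0\le\gamma\le1/2$ satisfy
$\sum_{a\in\Sigma}\big(\max_{\alpha\in A}R_{\alpha,a}\big)^{1/2}\le d^{1-\gamma}$, where an empty maximum is zero, then
$$
\sigma_r\lesssim N^{-1/2}B^{(1-\gamma)(r-1)}\Big(1+\sum_{\beta\notin A}M_{\beta,r}\Big)^{\gamma}.
$$
\end{proposition}

Proposition \ref{prop:key} is the place where the overlap of consecutive histories is used. It says that classes which stay away from some vertex of the simplex cannot bring the noise close to its maximum $N^{-1/2}B^{r-1}$, unless some other class has a strong signal.

\subsection{Main Results}

For $b>0$, put
$$\eps_n(b)=n^{-1/2}\max\{1,p/n\}^b,\qquad\kappa(b)=\frac{2b}{2b+1}.$$
Then $\eps_n(b)$ is polynomially small exactly when $\kappa>\kappa(b)$. Our first theorem describes the accuracy of the estimator.

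\begin{theorem}\label{thm:upper}
Suppose that (A1)--(A3) hold, and that one of the following applies:
\begin{itemize}
\item[(a)] the chain is flat and $b=k-1$;
\item[(b)] $b=\max\{1,2k-4\}$;
\item[(c)] $k\ge4d^2\log d$ and $b=2(k-d)$.
\end{itemize}
If $\kappa>\kappa(b)$, then with high probability $\hat k=k$ and $d_H(\hat\R,\R)\lesssim\eps_n(b)$.
\end{theorem}

By part (b), a sample of size $p^{\kappa}$ with some $\kappa<1$ suffices for every $d$ and $k$. To state the converse, let $\eps^*$ be the infimum of the $\eps$ for which some estimator, possibly randomized, satisfies $\PP(d_H(\hat\R,\R)>\eps)\le1/4$ for all chains in $\mathcal S$ and all $Y_0$. The estimator may use $k$. Define $\eps^*_{\rm flat}\le\eps^*$ in the same way for the flat chains in $\mathcal S$.

\begin{theorem}\label{thm:lower}
For every $\kappa>0$ the following hold.
\begin{itemize}
\item[(a)] $\eps^*_{\rm flat}\gtrsim\min\{1,\eps_n(k-1)\}$.
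\item[(b)] If $k>d$ and $b=2(k-d)$, then $\eps^*\gtrsim\min\{1,\eps_n(b)\}$. If also $\kappa<\kappa(b)$, then $\liminf\eps^*>0$.
\end{itemize}
\end{theorem}

The chains used in this theorem have positive transition probabilities. The two theorems together give the main conclusion of the paper.

\begin{corollary}\label{cor:rate}
For all $d$ and $k$, $\eps^*_{\rm flat}=p^{o(1)}\min\{1,\eps_n(k-1)\}$. Moreover, $\eps^*=p^{o(1)}\min\{1,\eps_n(b)\}$, where
$$
b=\begin{cases}k-1&\text{if }k\le3,\\ 2(k-d)&\text{if }d=2\text{ and }k\ge3,\text{ or if }k\ge4d^2\log d.\end{cases}
$$
\end{corollary}

We can also read the result as the largest order that a given sample can support.

\begin{corollary}\label{cor:order}
Let $d=2$, $k\ge3$ and $m/\log_2n\to\lambda\in(0,\infty)$. The transition vectors can be estimated consistently, uniformly over $\mathcal S$, if $\lambda<1+1/(4k-8)$. They cannot if $\lambda>1+1/(4k-8)$.
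\end{corollary}

For $\lambda>1$ the partition itself is not estimable. Indeed, under the prior of Section \ref{sec:lowerA} all histories have stationary probability of order $1/p$, only $o(p)$ of them are visited, and the classes of the others remain independent draws from the prior given the data.

\section{Summary}\label{sec:summary}

We have shown that the transition vectors of an SMM, and their number, can be estimated at orders where its partition cannot. The saving in sample size is a power of the number of histories. We have found this power exactly for all binary SMMs, for all flat SMMs, and for general SMMs with $k\le3$ or $k\ge4d^2\log d$.

Some questions are left open. For $d\ge3$ and $4\le k<4d^2\log d$, our bounds only place the exponent between $\max\{k-1,2(k-d)\}$ and $2k-4$. The chains in Theorem \ref{thm:lower}(b) are nearly periodic and have some transition probabilities of order $m^{-2}$, and the exponent may be smaller in families that exclude such chains. Finally, our results concern exponents. We have not optimized the factors $p^{o(1)}$ or studied the estimator numerically.

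\appendix
\section{Proof of Theorems}

\subsection{Proof of Proposition \ref{prop:moment}}

By (A2), every row of $\bar P^g$ is within $2^{-g}\le n^{-2}$ of $\pi$. So the recorded pairs are within total variation distance $1/n$ of independent stationary pairs. Also $\PP(N'>2N)\to0$. We may therefore assume that the pilot histories are independent draws from $\pi$, that the counts $N_w$ are independent Poisson variables with means $N\pi(w)$, independent of the pilot, and that given the counts the following symbols are independent with laws \eqref{smm}.

For a word $z$ with $|z|\le m$, let $\pi(z)$ be its stationary probability. The source $Q$ is stationary, because the initial hidden law is invariant. With high probability, for all words $y,z$ of length at most $m$ and all $q\in\Pi_d$,
\begin{equation}\label{Q}
Q(yz)\ge Q(y)Q(z)/m,\qquad Q(z)\gtrsim q(z),\qquad\pi(z)\lesssim Q(z)+1/N .
\end{equation}
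The first inequality comes from redrawing the state after $y$. For the second, there is $q'\in\mathcal G$ with $q'_a\ge mq_a/(m+d)$ for all $a$, so that $q'(z)\ge e^{-d}q(z)$. The source starts at $q'$ and stays there with probability at least $1/(2e|\mathcal G|)$. For the third, suppose $N\pi(z)\ge m^2$. By Chernoff's bound, at least $N\pi(z)/2$ pilot histories begin with $z$, except with probability $e^{-m^2/8}$. Then $Q(z)\ge\pi(z)/(4em)$. A union bound over at most $2p$ words finishes the proof of \eqref{Q}. From now on we condition on a pilot sample that satisfies \eqref{Q}.

(a) Taking $q=\mathbf u$ gives $H_w\gtrsim1/B$, which implies the bounds on $U_w$ and $\sigma_r$. The histories with $\pi(w)<Q(w)/(2T)$ have total mass at most $1/(2T)$, and all others have $U_w\ge1/(2T)$. By (A3), $M_{\alpha,r}\ge(2T)^{-r}$.

(b) Given the counts, $\hat Z_r$ has mean $\sum_\alpha\hat M_{\alpha,r}R_\alpha^{\otimes r}$, where $\hat M_{\alpha,r}=N^{-1}\sum_{w\in\C_\alpha}H_w^{-(r-1)}J_w$. Its mean squared distance from this tensor is at most $\hat\sigma_r^2$. By Markov's inequality, the true vectors solve \eqref{fit} with probability at least $1-2K/m$, and then $\hat k\le k$.

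If $W$ is Poisson with mean $\mu$ and $J=\lfloor W/r\rfloor$, then $\EE J$ is within constant factors of $\mu\min\{1,\mu\}^{r-1}$, and $\operatorname{Var}J\le C\,\EE J$. For $\mu\le1$ this follows from $c\mu^r\le\EE J\le\EE J^2\le C\mu^r$. For $\mu>1$ it follows from $|J-W/r|\le1$ and $\PP(J\ge1)\ge c$. Hence $\bar M_{\alpha,r}=\EE\hat M_{\alpha,r}$ is within constant factors of $M_{\alpha,r}$, and both $\operatorname{Var}\hat M_{\alpha,r}$ and $\EE\hat\sigma_r^2$ are at most $C\sigma_r^2$. Using Markov's inequality again and the triangle inequality, with high probability
$$
\Big\|\sum_\alpha\bar M_{\alpha,r}R_\alpha^{\otimes r}-\sum_{i\le\hat k}c_{i,r}S_i^{\otimes r}\Big\|\lesssim\sigma_r .
$$
On $\Pi_d$, every affine function, including the constant $1$, agrees with a linear form. So $f(x)=\langle F,x^{\otimes r}\rangle$ on $\Pi_d$ for a tensor $F$ of bounded norm. Taking the inner product with $F$ gives $|\sum_\alpha\bar M_{\alpha,r}f(R_\alpha)|\lesssim\sigma_r$, and (b) follows. \qed

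\subsection{Proof of Proposition \ref{prop:key}}

Assume \eqref{Q}. Separating the cases $NQ(w)\ge1$ and $NQ(w)<1$, we get
\begin{equation}\label{var}
N\sigma_r^2\le1+\sum_w\frac{\pi(w)^r}{(NQ(w)^2)^{r-1}} .
\end{equation}
We also have $\pi(w)/Q(w)\lesssim U_w$. This is immediate if $N\pi(w)\le1$. Otherwise $U_w=\max\{1,1/(NQ(w))\}$, and it follows from the last inequality in \eqref{Q}.

Put $\rho_a=\max_{\alpha\in A}R_{\alpha,a}$, $M=\sum_{\beta\notin A}M_{\beta,r}$ and $L=\lceil\log_dB\rceil\le m$. By hypothesis there is $q\in\Pi_d$ with $q_a^2\ge d^{-2(1-\gamma)}\rho_a$ for all $a$. In the stationary chain, call $X_i$ an \emph{$A$-symbol} if $Y_{i-1}\in\bigcup_{\alpha\in A}\C_\alpha$. Let $\Lambda$ be the length of the final run of $A$-symbols in $X_1,\ldots,X_m$, truncated at $L$, and let $\pi_j(w)=\PP(Y_m=w,\Lambda=j)$. Since $\pi=\sum_{j=0}^L\pi_j$, the sum in \eqref{var} is at most $(L+1)^{r-1}\sum_jI_j$, where
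$$I_j=\sum_w\frac{\pi_j(w)^r}{(NQ(w)^2)^{r-1}} .$$

For $j<L$, write $w=yaz$ with $a\in\Sigma$ and $|z|=j$. Let $\nu(y)$ be the stationary mass of the histories that end in $y$ and lie in a class outside $A$. For $j=L$, write $w=yz$ with $|z|=L$, and let $\nu(y)=\pi(y)$. In both cases $\pi_j(w)\le\nu(y)\rho(z)$, and the sum of $\pi_j(w)$ over the $w$ with a given $y$ is at most $\nu(y)$. By \eqref{Q},
$$Q(w)^2\gtrsim Q(y)^2q(z)^2\ge Q(y)^2d^{-2(1-\gamma)j}\rho(z),\qquad\frac1{NQ(y)}\lesssim\frac{d^{m-j}}N\le d^{L-j}.$$
Therefore
\begin{equation}\label{Ij}
I_j\lesssim d^{(r-1)[2(1-\gamma)j+L-j]}\,\Gamma_j,\qquad\text{where }\Gamma_j=\sum_y\frac{\nu(y)^r}{Q(y)^{r-1}} .
\end{equation}

We bound $\Gamma_j$ in two ways. First, $\nu(y)/Q(y)\le\pi(y)/Q(y)\lesssim d^{L-j}$ by \eqref{Q}, so $\Gamma_j\lesssim d^{(r-1)(L-j)}$. In particular $\Gamma_L\lesssim1$. Second, let $j<L$. As $Q$ is stationary, the histories that end in $y$ have total $Q$-mass $Q(y)$. H\"older's inequality then gives
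$$\Gamma_j\le\sum_{\beta\notin A}\sum_{w\in\C_\beta}\frac{\pi(w)^r}{Q(w)^{r-1}}\lesssim M .$$
Since $0\le2\gamma\le1$, we may take a weighted geometric mean of the two bounds. For all $j\le L$,
$$\Gamma_j\lesssim(1+M)^{2\gamma}d^{(1-2\gamma)(r-1)(L-j)} .$$
Substitution in \eqref{Ij} yields $I_j\lesssim d^{2(1-\gamma)(r-1)L}(1+M)^{2\gamma}$. As $d^L\le dB$, the proposition follows. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

We work on the event where both propositions hold. As in other analyses of moment estimators \citep{wy}, we test the fit against interpolating polynomials. Put $\eps=N^{-1/2}B^b$. Then $\eps=p^{o(1)}\eps_n(b)\le p^{-c}$ for large $m$. Define
$$\psi_\alpha=\prod_{i\le\hat k}\|R_\alpha-S_i\| .$$
It suffices to prove $\psi_\alpha\lesssim\eps$ for all $\alpha$. Indeed, each $R_\alpha$ then has some $S_i$ at a polynomially small distance. By (A1) and $\hat k\le k$, we get $\hat k=k$ and a one-to-one matching. The other factors of $\psi_\alpha$ are at least $1/(2T)$, so the matched distance is $\lesssim\eps$.

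When bounding a given $\psi_\alpha$ we may assume $\psi_\alpha>0$. For $z\ne R_\alpha$ we use the affine function
$$\varphi_z(x)=\langle x-z,R_\alpha-z\rangle/\|R_\alpha-z\| .$$
It satisfies $|\varphi_z(x)|\le\|x-z\|$, with equality at $x=R_\alpha$. Apply Proposition \ref{prop:moment}(b) to $f=\prod_i\varphi_{S_i}\prod_{\beta\ne\alpha}\varphi_{R_\beta}$. With (A1), this gives
\begin{equation}\label{basic}
\psi_\alpha\lesssim\sigma_{2k-1}/M_{\alpha,2k-1}\qquad\text{for all }\alpha .
\end{equation}
If $\kappa\ge1$, then $B\lesssim1$ and \eqref{basic} proves the theorem. So let $\kappa<1$, in which case $B=p^{1-\kappa+o(1)}$.

\medskip\noindent\underline{Part (a).} For a flat chain, $U_w\le\max\{1,\pi(w)/Q(w)\}\lesssim1$. Thus $\sigma_{2k-1}\lesssim N^{-1/2}B^{k-1}$, and \eqref{basic} applies.

\medskip\noindent\underline{Part (b).} Number the classes so that $M_{1,2k-1}\ge M_{2,2k-1}\ge\cdots$. By the Cauchy--Schwarz inequality, Proposition \ref{prop:key} applies with $A=\{1\}$ and $\gamma=1/2$. It gives $\sigma_{2k-1}\lesssim N^{-1/2}B^{k-1}M_{2,2k-1}^{1/2}$. By \eqref{basic},
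\begin{equation}\label{toptwo}
\psi_\beta\lesssim N^{-1/2}B^{k-1}M_{\beta,2k-1}^{-1/2}\lesssim\eps,\qquad\beta=1,2 .
\end{equation}
This settles $k=2$. For $k\ge3$, the bound $U_w\lesssim B$ and the Cauchy--Schwarz inequality give
$$M_{\beta,2k-3}\lesssim B^{k-3}\sum_{w\in\C_\beta}\pi(w)U_w^{k-1}\le B^{k-3}M_{\beta,2k-1}^{1/2}.$$
With \eqref{toptwo}, this shows $M_{\beta,2k-3}\psi_\beta\lesssim\eps$ for $\beta=1,2$. For $\alpha\ge3$ take $f=\prod_i\varphi_{S_i}\prod_{\beta\notin\{1,2,\alpha\}}\varphi_{R_\beta}$, which has at most $2k-3$ factors. Proposition \ref{prop:moment} yields
$$\psi_\alpha\lesssim\sigma_{2k-3}+M_{1,2k-3}\psi_1+M_{2,2k-3}\psi_2\lesssim\eps .$$

\medskip\noindent\underline{Part (c).} Let $D=b+2=2(k-d+1)$, and define $\gamma$ by $d^{1-\gamma}=d-1/4$. Then $1/(4d\log d)\le\gamma\le1/2$. The hypothesis on $k$ implies
\begin{equation}\label{Dlarge}
D\ge(2d-2)(1+1/\gamma),\qquad\text{and hence }\gamma D\ge2 .
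\end{equation}
Define $\Delta\gtrsim1$ by $\sigma_{D+1}=N^{-1/2}B^D/\Delta$. If $\Delta\ge B^{2d-2}$, then $\sigma_{2k-1}\lesssim B^{2d-4}\sigma_{D+1}\le\eps$, and \eqref{basic} finishes the proof. Assume from now on that $\Delta<B^{2d-2}$.

We first find a class with a strong signal near each vertex. For a symbol $a$, Proposition \ref{prop:key} applies with $A=\{\alpha:R_{\alpha,a}\le9/16\}$ and $r=D+1$. By \eqref{Dlarge},
$$1+\sum_{\beta\notin A}M_{\beta,D+1}\gtrsim B^D\Delta^{-1/\gamma}\ge B^{2d-2}.$$
The right side is polynomially large, so some $\beta\notin A$ has $M_{\beta,D+1}\gtrsim B^D\Delta^{-1/\gamma}$. Different symbols give different classes, because $9/16>1/2$. After renumbering,
\begin{equation}\label{heavy}
R_{a,a}>9/16,\qquad M_{a,D+1}\gtrsim B^D\Delta^{-1/\gamma}\ge B^{2d-2},\qquad a=1,\ldots,d .
\end{equation}
Since $D\le2k-2$, we have $M_{a,D+1}\le1+M_{a,2k-1}$. So \eqref{basic} gives $\psi_a\lesssim N^{-1/2}B^{2k-2}/B^{2d-2}=\eps$ for $a\le d$. We can therefore number $\hat\R$ so that $\|S_a-R_a\|$ is polynomially small for $a\le d$.

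The matrices with rows $R_1,\ldots,R_d$ and with rows $S_1,\ldots,S_d$ are diagonally dominant, with margin at least $1/8-o(1)$. Hence there are linear forms $\xi_a,\xi'_a$ with bounded coefficients such that $\xi_a(S_i)=\xi'_a(R_i)=\mathbf 1\{a=i\}$ for $a,i\le d$. For the target $\alpha=a\le d$, take
$$f=\varphi_{S_a}\,\xi_a\,\xi'_a\prod_{i>d}\varphi_{S_i}\prod_{\beta>d}\varphi_{R_\beta}.$$
This has at most $D+1$ factors. It vanishes on $\hat\R$ and on $\R\setminus\{R_a\}$, and $f(R_a)\gtrsim\psi_a$. So $\psi_a\lesssim\sigma_{D+1}/M_{a,D+1}$. By H\"older's inequality, $M_{a,D-1}\le M_{a,D+1}^{1-2/D}$. Using \eqref{heavy} and \eqref{Dlarge}, we obtain
\begin{equation}\label{dipole}
M_{a,D-1}\psi_a\lesssim\sigma_{D+1}M_{a,D+1}^{-2/D}\lesssim N^{-1/2}B^{D-2}\Delta^{2/(\gamma D)-1}\lesssim\eps .
\end{equation}

Finally, let $\alpha>d$. We have $R_\alpha=\sum_a\xi_a(R_\alpha)S_a$ and $\sum_a\xi_a(R_\alpha)=1$. If every $\xi_a(R_\alpha)$ were within $1/(4dT)$ of $\{0,1\}$, then $R_\alpha$ would be within $1/(4T)$ of one of $S_1,\ldots,S_d$, contrary to (A1). Choose an $a$ for which this fails, and take
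$$f=\xi_a(1-\xi_a)\prod_{i>d}\varphi_{S_i}\prod_{\beta>d,\ \beta\ne\alpha}\varphi_{R_\beta}.$$
This has at most $D-1$ factors and vanishes on $\hat\R$. Also $|f(R_\alpha)|\gtrsim\psi_\alpha$. For $\beta\le d$,
$$|f(R_\beta)|\lesssim\|R_\beta-S_\beta\|\prod_{i>d}\|R_\beta-S_i\|\lesssim\psi_\beta ,$$
since the omitted factors of $\psi_\beta$ are bounded below. By Proposition \ref{prop:moment} and \eqref{dipole},
$$\psi_\alpha\lesssim\sigma_{D-1}+\sum_{\beta\le d}M_{\beta,D-1}\psi_\beta\lesssim\eps .$$
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}(a)}\label{sec:lowerA}

Both lower bounds compare two priors on the chain and its initial history. Suppose that each prior gives probability $1-o(1)$ to chains in the family having a prescribed set of vectors, and that the two sets are at Hausdorff distance $\delta$. If the two marginal laws of the data are at total variation distance $o(1)$, then the minimax error is at least $\delta/2$ for large $m$. Otherwise an estimator would yield a test between the priors with both error probabilities at most $1/4+o(1)$. The priors come from the following standard moment matching.

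\begin{lemma}\label{lem:curve}
Let $G_0$ be uniform on $k'$ distinct points of $(0,1)$, with $q=2k'-2$, or uniform on these points together with $0$ and $1$, with $q=2k'$. There is a family of probability measures $G_s$, $|s|\le s_0$, obtained by smoothly varying the masses and the interior atoms, such that the moments of order at most $q$ do not depend on $s$, the masses are bounded below, and the supports of $G_s$ and $G_0$ are at Hausdorff distance at least $c|s|$.
\end{lemma}

\begin{proof}
The masses and interior atoms are $q+2$ parameters. By Hermite interpolation, their map to the moments of orders $0,\ldots,q+1$ has a nonsingular Jacobian. The inverse function theorem gives a curve along which the last moment increases by $s$ and the others are constant. Suppose that all atoms had zero velocity at $s=0$. The velocities of the masses would then form a nonzero signed measure on at most $q+1$ points that annihilates all polynomials of degree at most $q$. This is impossible.
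\end{proof}

If $\tau\mapsto R(\tau)$ is an affine map from $[0,1]$ to $\Pi_d$, put
$$\Phi_s(a_1,\ldots,a_j)=\int\prod_{i\le j}R(\tau)_{a_i}\,dG_s(\tau).$$
This does not depend on $s$ when $j\le q$. In general $|\partial_s\Phi_s|\le C(1+j)$. If all coordinates of $R(\tau)$ are at least $1/(2d)$, then also $|\partial_s\log\Phi_s|\le C(1+j)$.

For part (a), use the first case of the lemma with $k'=k$, so $q=2k-2$, and let $R(\tau)=\mathbf u+\tau(\mathbf e_1-\mathbf e_2)/(dm)$. Give each history $w$ the vector $R(\tau_w)$, where the $\tau_w$ are independent with law $G_s$. Let $Y_0$ be uniform and independent of them. All transition probabilities lie between $(1-1/m)/d$ and $(1+1/m)/d$. So all entries of $P^m$ and of $\pi$ lie in $[1/(4p),e/p]$. The chain is therefore flat. The rows of $P^t$ are within $(3/4)^{\lfloor t/m\rfloor}$ of each other, which gives (A2). Condition (A1) holds, and (A3) holds with probability $1-o(1)$ by the law of large numbers. The sets of vectors for $s$ and $0$ are at distance at least $c|s|/m$.

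Suppose first that $\kappa\ge1$. Here we use these vectors with one fixed partition into nearly equal classes. The Kullback--Leibler divergence is then at most $Cns^2$, so $\eps^*_{\rm flat}\gtrsim n^{-1/2}$. Since $\eps_n(b)=n^{-1/2}p^{o(1)}$ for every $b$, this proves both parts of the theorem for $\kappa\ge1$.

Now let $\kappa<1$. Let $V_t$ be the number of earlier visits to $Y_t$, and let $\mathbf a$ list the symbols that followed them. Under the marginal law, the next symbol is $a$ with probability $\Phi_s(\mathbf a,a)/\Phi_s(\mathbf a)$. This is at least $1/(2d)$. It is free of $s$ if $V_t<q$, and its derivative in $s$ is at most $C(1+V_t)$ in absolute value. As $q\ge2$, the chain rule bounds the divergence between the marginal laws by
$$Cs^2\,\EE\sum_{t<n}(1+V_t)^2\mathbf 1\{V_t\ge q\}\le Cs^2\,\EE\sum_{t<n}\binom{V_t}q .$$
The last sum counts the increasing $(q+1)$-tuples of times at which the histories are equal.

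There are at most $(2m)^qn^{i+1}$ tuples of times with exactly $i$ consecutive gaps of length at least $m$. If $i=q$, the windows are disjoint, and the histories are equal with probability at most $p(e/p)^{q+1}$. If $i<q$, some gap has length $j<m$. The common history then has period $j$, which leaves $d^j$ choices, and the windows cover at least $(i+1)m+j$ positions. The probability is at most $e(e/p)^{i+1}$. Since $n\le p$, the divergence is
$$\lesssim s^2\{1+n(n/p)^q\}=s^2\{1+\eps_n(k-1)^{-2}\}.$$
It tends to zero for some $s\gtrsim\min\{1,\eps_n(k-1)\}$. Pinsker's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}(b)}

We may assume $\kappa<1$. Put $\eta=m^{-2}$ and
$$E_a=(1-\eta)\mathbf e_a+\eta\mathbf u,\qquad R(\tau)=(1-\tau)E_1+\tau E_2 .$$
Use the second case of Lemma \ref{lem:curve} with $k'=k-d$, so that $q=2(k-d)=b$. The $k$ transition vectors will be $E_1,\ldots,E_d$ and the $R(\tau)$ for the interior atoms $\tau$ of $G_s$. They are separated by a constant, and the sets for $s$ and $0$ are at distance at least $c|s|$.

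Let $m'=m-o(m)$ be the integer fixed in Step 2 below. Let $\ell$ be the least integer with $d^\ell\ge2nm^3$, and put $L=m'-\ell$ and $J=d\lceil\sqrt m\rceil$. Then $d^\ell=np^{o(1)}$ and $d^L=(p/n)p^{o(1)}$. We first prove the bound for an experiment with independent rounds, and then realize that experiment by an SMM.

\subsubsection*{Step 1: an experiment with independent rounds}

For each $v\in\Sigma^\ell$ there are two hidden tables. The first has entries $F_v(y,z)\in\Sigma$, for words $y$ with $|y|<L$ and $z\in\{1,\ldots,J\}$. The second has labels $\tau_v(x)\in[0,1]$, for $x\in\Sigma^L$. In one \emph{round}, $v$ and $z_1,\ldots,z_L$ are drawn independently and uniformly, the output $x$ is computed by
$$x_j=F_v(x_1\cdots x_{j-1},z_j),\qquad j=1,\ldots,L,$$
and a test symbol is drawn from $R(\tau_v(x))$. We observe $v$, the $z_j$, $x$ and the test symbol.

Under the prior, the tables for different $v$ are independent, and each $v$ has one of two types with probability $1/2$ each.
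\begin{itemize}
\item \emph{Diffuse.} The entries of $F_v$ are uniform and the labels have law $G_s$, all independently.
\item \emph{Concentrated.} A centre $x^*\in\Sigma^L$ is drawn uniformly. Given $x^*$, the entries are independent. Each $F_v(x^*_1\cdots x^*_{j-1},z)$ is set to $x^*_j$ with probability $1-1/m$ and is otherwise uniform. The other entries are uniform. All labels are $0$.
\end{itemize}
Let the number of rounds be Poisson with mean $2n$. The data for different $v$ are then independent, the order in which they are interleaved carries no information, and each $v$ receives a Poisson number of rounds with mean at most $m^{-3}$.

Fix $v$, and condition on its number of rounds $\nu$. Let $\omega$ collect the $z_j$ and the outputs of these rounds, and let $\mathbf a\in\Sigma^\nu$ collect the test symbols. Write $\PP_{\rm d}$ and $\PP_{\rm c}$ for the laws of $\omega$ under the two types. The law of $(\omega,\mathbf a)$ is
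$$\tfrac12\PP_{\rm d}(\omega)\Psi_s(\mathbf a\mid\omega)+\tfrac12\PP_{\rm c}(\omega)E_1(\mathbf a),$$
where $\Psi_s$ is a product with one factor $\Phi_s$ for each distinct output. We have $|\Psi_s-\Psi_0|\le C\nu|s|$, and the difference is zero unless $r=q+1$ outputs coincide. Also $E_1(\mathbf a)\ge(\eta/d)^\nu$. For a set $I$ of $r$ rounds, let $\Omega_I$ be the event that their outputs coincide. The chi-square divergence between the laws for $s$ and $0$ is at most
\begin{equation}\label{chi}
Cs^2\nu^2(d^2/\eta)^\nu\sum_I\sum_{\omega\in\Omega_I}\frac{\PP_{\rm d}(\omega)^2}{\PP_{\rm c}(\omega)} .
\end{equation}

Fix $I$. Let $D_j$ be the number of distinct values of $z_j$ in the rounds of $I$, and let $D=\sum_jD_j\le rm$. Given all the $z_j$, the event $\Omega_I$ has $\PP_{\rm d}$-probability $d^{L-D}$. For $\omega\in\Omega_I$, we bound $\PP_{\rm c}(\omega)$ below by keeping only the centre $x^*$ equal to the common output, which has probability $d^{-L}$. Each distinct entry consulted at a prefix of $x^*$ contributes a likelihood ratio of at least $d(1-1/m)\ge1$ if it agrees with $x^*$, and of $1/m$ if it does not. At least $D$ such entries agree. At most $\nu$ disagree, because a round can leave $x^*$ only once. Hence
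$$\PP_{\rm c}(\omega)\ge4^{-r}m^{-\nu}d^{D-L}\,\PP_{\rm d}(\omega).$$
The $D_j$ are independent, and $D_j=r$ except with probability at most $r^2/J$. So the inner sum in \eqref{chi} is at most
$$4^rm^\nu\,\EE d^{2(L-D)}\le4^rm^\nu\big(d^{-2q}+r^2/J\big)^L\le m^\nu d^{-2qL}e^{C\sqrt m}.$$
Thus \eqref{chi} is $\lesssim s^2d^{-2qL}\nu^{r+2}(d^2m^3)^\nu$. The Poisson mean of $\nu^{r+2}(d^2m^3)^\nu$ is bounded. Summing over $v$, the Kullback--Leibler divergence between the two experiments is
\begin{equation}\label{KL}
\lesssim s^2d^\ell d^{-2qL}\lesssim s^2/\eps_n(b)^2 .
\end{equation}
This tends to zero for some $s\gtrsim\min\{1,\eps_n(b)\}$. If $\kappa<\kappa(b)$, it does so for a fixed $s>0$.

\subsubsection*{Step 2: construction of the SMM}

The chain will write frames of $m$ symbols, each recording the state of a machine that carries out rounds. The vectors $E_a$ write with occasional errors. These errors supply the random numbers of the machine, and they must be corrected everywhere else.

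Let $h=\lceil2m\log d/\log m\rceil$, and let $V=p^{o(1)}$ be the size of a Hamming ball of radius $2h+2$ in $\Sigma^m$. We need three standard objects from coding theory.
\begin{itemize}
\item[(i)] \emph{Marks for synchronization} \citep[cf.][]{levenshtein}. We mark $o(m)$ positions of $\mathbb Z_m$ with $1$ or $2$ so that, for each shift $i\ne0$, more than $2h$ positions $j$ have mark $1$ while $j+i$ has mark $2$. To do so, mark the positions independently, using each mark with probability $\zeta=(\log m)^{-1/3}$. Each count has mean $\zeta^2m\gg h$, and one position changes it by at most $2$. The bounded differences inequality and a union bound show that a suitable marking exists.
\item[(ii)] \emph{A code.} Greedy selection gives $3mV$ words of length $m_0=\lceil\log_d(3mV^2)\rceil=o(m)$ at pairwise distance greater than $2h$.
\item[(iii)] \emph{A colouring.} Let $m'$ be the number of unmarked positions minus $2m_0+J+1$. Colour $\Sigma^{m'}$ greedily with $V$ colours, so that distinct words within distance $2h+2$ have different colours.
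\end{itemize}

A \emph{state} is a pair $(i,y)$, consisting of a counter $i\in\{1,\ldots,2m'+1\}$ and a register $y\in\Sigma^{m'}$. Assign a distinct codeword to each pair of a counter and a colour. A \emph{frame} with state $(i,y)$ is a word of length $m$ that carries the marks at the marked positions. Its other positions contain, from left to right, two copies of the codeword for $i$ and the colour of $y$, the register $y$, one \emph{test slot}, and $J$ \emph{coin slots}. The slots may hold any symbols. The frame \emph{shows the coin} $z$ if the $z$-th coin slot is the only coin slot that does not hold $1$.

A frame determines the state of its successor by the following rules. Here $v=y_1\cdots y_\ell$.
\begin{itemize}
\item Let $i\le m'$. If no coin is shown, the state is unchanged. If the coin $z$ is shown, then $y_i$ is overwritten and the counter advances. The new symbol is $1+(z\bmod d)$ if $i\le\ell$, and $F_v(y_{\ell+1}\cdots y_{i-1},z)$ if $i>\ell$.
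\item If $i=m'+1$, the frame is a \emph{test frame}, and the counter advances.
\item If $i=m'+1+j$ with $j\ge1$, then $y_j$ is set to $1$ and the counter advances cyclically.
\end{itemize}

A history is \emph{legal} if, for some $0\le u<m$, it consists of the last $m-u$ symbols of a frame and the first $u$ symbols of a successor frame. It is \emph{readable} if it differs from a legal history in at most $h$ positions, none of which is a slot.

A readable history determines $u$ and the state of the second frame. Indeed, by (i), legal histories with different $u$ are more than $2h$ apart. Suppose that the first codeword of the second frame is complete. By (ii) it determines the counter and the colour. Successive registers differ in at most one symbol, so the register positions of the history spell a word within $h+1$ of the new register. By (iii) that register is determined. If that codeword is not complete, the history contains the second codeword, the register and the coin slots of the first frame. These determine the state of the first frame in the same way, and hence that of its successor.

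We can now define the transition vectors. At a readable history, look at the next position of the second frame. If it is not a slot and should hold $a$, use $E_a$. If it is the test slot of a test frame with register $vx$, use $R(\tau_v(x))$. At any other slot, use $E_1$.

Let $w_0$ be the frame with state $(1,1\cdots1)$ and with $1$ in every slot. It is a legal history. At an unreadable history, take the longest suffix that is a prefix of $w_0$, and use $E_a$, where $a$ is the symbol of $w_0$ after that prefix. This defines an SMM of order $m$ whose vectors are among the $k$ listed above.

\subsubsection*{Step 3: reduction to Step 1}

Every transition vector is a mixture that gives weight $\eta$ to $\mathbf u$. So we may declare each step \emph{noisy} independently with probability $\eta$, in such a way that a symbol outside the slots can be wrong only at a noisy step. Start from a legal history. As long as no $m$ consecutive steps include more than $h$ noisy ones, induction shows that all histories are readable and that the states follow the rules. This condition fails within $p$ steps with probability at most $p(m\eta)^h\le1/p$.

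The chain is therefore within total variation distance $1/p$, over $p$ steps, of the ideal process in which the state is always read correctly. In the ideal process, symmetry of the coin slots makes the successive coins independent, uniform, and independent of the waiting times. Each cycle of the counter thus performs one round of Step 1, with the same hidden tables. Given the observations of that round, the sequence of registers is known. The remaining randomness consists of the waiting times, the first $\ell$ coins given their residues, and the other errors, and its law does not involve the tables or $s$.

Take $Y_0=w_0$. The first $n$ symbols of the ideal process can then be simulated from $n$ rounds, and the Poisson experiment contains at least $n$ rounds with probability $1-o(1)$. By \eqref{KL} and Pinsker's inequality, the marginal laws of the observed sequence for $s$ and $0$ are at total variation distance $o(1)$.

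\subsubsection*{Step 4: verification of the conditions}

Start at an arbitrary history. With probability $1-o(1)$ none of the first $2m$ steps is noisy. Each such step from an unreadable history lengthens the suffix that matches a prefix of $w_0$, so the history becomes readable within $m$ steps. Further steps without noise keep it readable and push out its errors. It is thus legal at time $2m$.

In the ideal process, a frame shows a coin with probability at least $cm^{-3/2}$, so a cycle takes $O(m^{7/2})$ steps on average. A complete cycle clears the register, and the next frame is $w_0$ with probability $1-O(1/m)$. Hence, with probability $1-o(1)$, within $m^4$ steps the chain finishes its current cycle, performs a complete one, and visits $w_0$. This is uniform in the initial history and the tables. So the expected hitting time of $w_0$ is at most $2m^4$.

Shifting the interval $\{1,\ldots,T\}$ by this hitting time changes the number of visits to any set by at most the size of the shift. By the strong Markov property, $\|\bar P(w,\cdot)-\bar P(w_0,\cdot)\|_{TV}\le2m^4/T$ for all $w$. This proves (A2).

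A complete cycle uses $E_a$ with probability at least $1/d$, since $v_1$ is uniform. For an interior atom $\tau$, the probability given the tables that a round has label $\tau$ is an average over $v$ of $d^\ell$ independent variables in $[0,1]$, each with mean $G_s(\{\tau\})/2$. With prior probability $1-o(1)$, all these averages are bounded below by a positive constant. On that event, each of the $k$ classes is visited within $m^4$ steps with probability at least $c$, from any initial history. Starting from $\pi$, we get $\pi(\C_\alpha)\ge c/m^4\ge1/T$, which is (A3). Condition (A1) was noted above.

Both priors therefore give probability $1-o(1)$ to $\mathcal S$, and the comparison described in Section \ref{sec:lowerA} gives $\eps^*\ge c|s|$. \qed

\subsection{Proof of Corollaries \ref{cor:rate} and \ref{cor:order}}

In each case of Corollary \ref{cor:rate}, Theorems \ref{thm:upper} and \ref{thm:lower} apply with the same $b$. When $\kappa\le\kappa(b)$ we have $\eps_n(b)\gtrsim1$, and the upper bound is trivial. For Corollary \ref{cor:order}, take $\kappa=1/\lambda$ and $b=2k-4$. Then $1/\kappa(b)=1+1/(4k-8)$, and the two assertions are Theorem \ref{thm:upper}(b) and the last statement of Theorem \ref{thm:lower}(b). \qed

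\begin{thebibliography}{99}

\bibitem[Basu et~al.(2006)]{bpr} Basu, S., Pollack, R. and Roy, M.-F. (2006). \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer.

\bibitem[Batu et~al.(2013)]{batu} Batu, T., Fortnow, L., Rubinfeld, R., Smith, W.~D. and White, P. (2013). Testing closeness of discrete distributions. \emph{Journal of the ACM} 60.

\bibitem[Bennett et~al.(2023)]{bennett} Bennett, I., Martin, D.~E.~K. and Lahiri, S.~N. (2023). Fitting sparse Markov models through a collapsed Gibbs sampler. \emph{Computational Statistics} 38, 1977--1994.

\bibitem[B\"uhlmann and Wyner(1999)]{bw} B\"uhlmann, P. and Wyner, A.~J. (1999). Variable length Markov chains. \emph{Annals of Statistics} 27, 480--513.

\bibitem[Diakonikolas and Kane(2016)]{dk} Diakonikolas, I. and Kane, D.~M. (2016). A new approach for testing properties of discrete distributions. \emph{Proceedings of FOCS}.

\bibitem[Gagie(2010)]{gagie} Gagie, T. (2010). Bounds from a card trick. arXiv:1011.4609.

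\bibitem[Garc\'ia and Gonz\'alez-L\'opez(2011)]{garcia} Garc\'ia, J.~E. and Gonz\'alez-L\'opez, V.~A. (2011). Minimal Markov models. \emph{Fourth Workshop on Information Theoretic Methods in Science and Engineering}.

\bibitem[J\"a\"askinen et~al.(2014)]{jaaskinen} J\"a\"askinen, V., Xiong, J., Corander, J. and Koski, T. (2014). Sparse Markov chains for sequence data. \emph{Scandinavian Journal of Statistics} 41, 639--655.

\bibitem[Levenshtein(1971)]{levenshtein} Levenshtein, V.~I. (1971). One method of constructing quasilinear codes providing synchronization in the presence of errors. \emph{Problems of Information Transmission} 7.

\bibitem[Majumder et~al.(2022)]{mlm} Majumder, T., Lahiri, S. and Martin, D. (2022). Fitting sparse Markov models to categorical time series using convex clustering. arXiv:2202.05485.

\bibitem[Majumder et~al.(2026)]{mml} Majumder, T., Martin, D.~E.~K. and Lahiri, S.~N. (2026). Large sample properties of higher order Markov models. arXiv:2608.20321.

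\bibitem[Ost and Takahashi(2023)]{ost} Ost, G. and Takahashi, D.~Y. (2023). Sparse Markov models for high-dimensional inference. \emph{Journal of Machine Learning Research} 24(279), 1--54.

\bibitem[Rabani et~al.(2014)]{rss} Rabani, Y., Schulman, L.~J. and Swamy, C. (2014). Learning mixtures of arbitrary distributions over large discrete domains. \emph{Proceedings of ITCS}. arXiv:1212.1527.

\bibitem[Rissanen(1983)]{rissanen} Rissanen, J. (1983). A universal data compression system. \emph{IEEE Transactions on Information Theory} 29, 656--664.

\bibitem[Sk\'orski(2026)]{skorski} Sk\'orski, M. (2026). Learning finite-memory binary sources. arXiv:2610.40845.

\bibitem[Teicher(1963)]{teicher} Teicher, H. (1963). Identifiability of finite mixtures. \emph{Annals of Mathematical Statistics} 34, 1265--1269.

\bibitem[Valiant(2011)]{valiant} Valiant, P. (2011). Testing symmetric properties of distributions. \emph{SIAM Journal on Computing} 40, 1927--1968.

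\bibitem[Vandermeulen and Scott(2019)]{vs} Vandermeulen, R.~A. and Scott, C.~D. (2019). An operator theoretic approach to nonparametric mixture models. \emph{Annals of Statistics} 47. arXiv:1607.00071.

\bibitem[Willems(1996)]{willems} Willems, F.~M.~J. (1996). Coding for a binary independent piecewise-identically-distributed source. \emph{IEEE Transactions on Information Theory} 42, 2210--2217.

\bibitem[Wolfer and Kontorovich(2021)]{wk} Wolfer, G. and Kontorovich, A. (2021). Statistical estimation of ergodic Markov chain kernel over discrete state space. \emph{Bernoulli} 27, 532--553.

\bibitem[Wu and Yang(2020)]{wy} Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48, 1981--2007.

\bibitem[Xiong et~al.(2016)]{xiong} Xiong, J., J\"a\"askinen, V. and Corander, J. (2016). Recursive learning for sparse Markov models. \emph{Bayesian Analysis} 11, 247--263.

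\end{thebibliography}

\end{document}
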